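\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\T}{\mathcal{T}^\pi}
\newcommand{\Tphi}{\mathcal{T}^\pi_\phi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eB}{\varepsilon_{\mathrm B}}
\newcommand{\eR}{\varepsilon_{\mathrm R}}
\newcommand{\eE}{\varepsilon_{\mathrm E}}

\title{Sketch Bellman Operators along Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the convergence theorem of Wenliang et al.\ for sketch dynamic programming with indicator features. The proof follows the Bellman coefficients along a single trajectory, and needs no probability metric, contraction theorem, or projection of distributions. It gives a bound at every iteration, and improves the asymptotic error by a factor of $3+2\gamma$. We also prove their conditional bound for general features in a stronger form, in which the embedding error is not multiplied by the horizon.
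\end{abstract}

\section{Introduction}

Distributional reinforcement learning (RL) studies the law of an agent's discounted return \citep{bellemare2017,bdr2023}. An algorithm can store only finitely many numbers per state, and one option is to store a \emph{sketch}: a list of statistics of this law \citep{rowland2019}. \citet{wenliang2024} take the statistics to be the expectations of $m$ features of the return, and update them with matrices fitted by least squares. The resulting algorithm, \emph{Sketch-DP}, is linear but generally inexact, so the theoretical question is how far its iterates can stay from the true sketch.

Their answer has two parts. The general error bound (their Proposition~4.3) is conditional: it assumes that the distributional Bellman operator contracts some metric, that three approximation estimates hold, and that two sets are invariant. The convergence theorem (their Proposition~4.4) discharges all of these assumptions for indicator features, and gives the asymptotic error
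\begin{equation}\label{eq:old}
    \frac{(3+2\gamma)L}{(1-\gamma)m}\,,
\end{equation}
where $\gamma$ is the discount factor and $L$ is the length of the return range. Its proof draws on the whole of their analysis.

Here, we replace that proof with one observation. For indicator features, each Bellman coefficient acts by moving a return at random within its bin, and then applying the exact map $g\mapsto r+\gamma g$. Along a trajectory these displacements are discounted, so they sum as a geometric series. This proves the convergence theorem with $1$ in place of $3+2\gamma$ (Proposition~\ref{prop:main}). The same idea of accumulating errors before passing to sketches also strengthens the general bound (Proposition~\ref{prop:general}). The original proof of that conditional statement is already only a few lines long, and ours is of similar length; the simplification we claim is in the proof of the convergence theorem. Our two proofs are independent of each other, and neither invokes a result of \citet{wenliang2024}.

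\section{Background}\label{sec:background}

Fix a Markov decision process with state space $\mathcal X$, a finite reward set $\mathcal R\subset\mathbb R$, a discount factor $\gamma\in[0,1)$, and a policy $\pi$. We take $\mathcal X$ finite only to avoid remarks on measurability. Let $(X_t,R_t)_{t\ge0}$ be the states and rewards generated by $\pi$, and write $\E^\pi_x$ for expectation given $X_0=x$. The return from time $t$ is
\begin{equation}\label{eq:return}
    G_t:=\sum_{s=0}^\infty\gamma^sR_{t+s}=R_t+\gamma G_{t+1}\,.
\end{equation}

\subsection{Return distributions and the Bellman operator}

Let $\eta^\pi(x)$ be the law of $G_0$ given $X_0=x$. For a family of laws $\eta\in\mathscr P(\mathbb R)^{\mathcal X}$, let $(\T\eta)(x)$ be the law of $R_0+\gamma Z$, where $X_0=x$ and, given the first transition, $Z\sim\eta(X_1)$. Equation~\eqref{eq:return} and the Markov property give $\T\eta^\pi=\eta^\pi$.

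Throughout, $I=[G_{\min},G_{\max}]$ is an interval of length $L$, and $\mathcal P:=\mathscr P(I)^{\mathcal X}$.

\subsection{Mean embeddings and Sketch-DP}

A feature map $\phi:\mathbb R\to\mathbb R^m$ defines the sketch $(\Phi\eta)(x):=\E_{Z\sim\eta(x)}[\phi(Z)]$. The object to be computed is
\[
    U^\pi(x):=(\Phi\eta^\pi)(x)=\E^\pi_x[\phi(G_0)]\,.
\]
Given a distribution $\mu$ on $\mathbb R$, the \emph{Bellman coefficients} are the $m\times m$ matrices
\begin{equation}\label{eq:regression}
    B_r:=\argmin_B\ \E_{H\sim\mu}\big[\|\phi(r+\gamma H)-B\phi(H)\|_2^2\big]\,,\qquad r\in\mathcal R\,,
\end{equation}
and Sketch-DP is the iteration
\begin{equation}\label{eq:dp}\tag{Sketch-DP}
    U_{k+1}=\Tphi U_k\,,\qquad (\Tphi U)(x):=\E^\pi_x[B_{R_0}U(X_1)]\,,
\end{equation}
started from $U_0=\Phi\eta_0$ for some $\eta_0\in\mathcal P$. For a norm $\|\cdot\|$ on $\mathbb R^m$, errors are measured in $\|U\|_\infty:=\max_x\|U(x)\|$.

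\section{The trajectory view}\label{sec:view}

We aim to compare $U_k$ with $U^\pi$ before any expectation is taken. By linearity and the Markov property, \eqref{eq:dp} unrolls to
\begin{equation}\label{eq:unroll}
    U_k(x)=\E^\pi_x[W_k]\,,\qquad W_k:=B_{R_0}B_{R_1}\cdots B_{R_{k-1}}U_0(X_k)\,.
\end{equation}
Since $U^\pi(x)=\E^\pi_x[\phi(G_0)]$, it suffices to show that $W_k$ is close to $\phi(G_0)$ on each trajectory.

The two quantities are built in parallel. Working backwards from time $k$, the vector $W_k$ is produced by the matrices $B_{R_t}$, while the number $G_0$ is produced by the maps $g\mapsto R_t+\gamma g$. These maps shrink distances by the factor $\gamma$, whereas the matrices need not shrink anything (Appendix~\ref{app:example}). We therefore keep track of a radius $\rho$ on the side of returns, and convert it to an error in the sketch only after the last step. In both proofs below, one step adds a fixed amount to $\rho$ and then discounts it.

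\section{Convergence analysis}\label{sec:convergence}

We first treat general features, under the hypotheses of \citet[Proposition~4.3]{wenliang2024}. Here the radius is measured in the metric that those hypotheses supply. Readers interested only in the convergence theorem can go directly to Section~\ref{sec:concrete}.

\begin{proposition}\label{prop:general}
\textup{(\textbf{General error bound.})}
Let $\|\cdot\|$ be a norm on $\mathbb R^m$, and let $d$ be a metric in which $\T$ is a contraction with factor $q=\gamma^c<1$. Assume that $\T\mathcal P\subseteq\mathcal P$, that $\Tphi(\Phi\mathcal P)\subseteq\Phi\mathcal P$, and that for all $\eta,\eta'\in\mathcal P$,
\begin{align}
    \|\Phi\T\eta-\Tphi\Phi\eta\|_\infty&\le\eB\,,\tag{B}\label{eq:B}\\
    d(\eta,\eta')&\le\|\Phi\eta-\Phi\eta'\|_\infty+\eR\,,\tag{R}\label{eq:R}\\
    \|\Phi\eta-\Phi\eta'\|_\infty&\le d(\eta,\eta')+\eE\,.\tag{E}\label{eq:E}
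\end{align}
Then
\[
    \limsup_{k\to\infty}\|U_k-U^\pi\|_\infty
    \le\frac{q\eR+\eB}{1-q}+\eE
    \le\frac{q\eR+\eB+\eE}{1-q}\,.
\]
\end{proposition}

\begin{proof}
Choose $\eta_k\in\mathcal P$ with $\Phi\eta_k=U_k$, and put $\rho_k:=d(\T\eta_k,\eta^\pi)$. This is finite by \eqref{eq:R}, since $\eta^\pi\in\mathcal P$ (Appendix~\ref{app:conventions}). By \eqref{eq:B} and \eqref{eq:R} we have $d(\eta_{k+1},\T\eta_k)\le\eB+\eR$, so
\[
    \rho_{k+1}\le q\,d(\eta_{k+1},\eta^\pi)\le q(\rho_k+\eB+\eR)\,.
\]
Summing the geometric series gives $\limsup_k\rho_k\le q(\eB+\eR)/(1-q)$. The claim follows, because \eqref{eq:B} and \eqref{eq:E} give $\|U_{k+1}-U^\pi\|_\infty\le\eB+\rho_k+\eE$.
\end{proof}

The last expression in the proposition is the original bound. The gain comes from keeping \eqref{eq:E} outside the recursion.

\subsection{Indicator features}\label{sec:concrete}

We now turn to our main result, in the setting of \citet[Proposition~4.4]{wenliang2024}. Let
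\[
    G_{\min}=\frac{\min\mathcal R}{1-\gamma}\ <\ G_{\max}=\frac{\max\mathcal R}{1-\gamma}\,,
\]
so that every $G_t$ lies in $I$, and $r+\gamma I\subseteq I$ for all $r\in\mathcal R$. Put $\Delta:=L/m$. The grid points $z_i:=G_{\min}+(i-1)\Delta$ divide $I$ into the $m$ \emph{bins}
\[
    [z_1,z_2),\ \ldots,\ [z_{m-1},z_m),\ [z_m,z_{m+1}]\,.
\]

\begin{proposition}\label{prop:main}
\textup{(\textbf{Convergence theorem.})}
Let $\phi_i$ be the indicator of the union of the first $i$ bins, for $i=1,\ldots,m$. Let $\mu$ be uniform on $I$, and let $\|u\|=\Delta\sum_{i=1}^m|u_i|$. Then for all $k\ge0$,
\[
    \|U_k-U^\pi\|_\infty\le\gamma^kL+\frac{L}{(1-\gamma)m}\,.
\]
\end{proposition}

\begin{proof}
For $g\in I$ and $\rho\ge0$, consider the averages of feature vectors of points near $g$:
\[
    K(g,\rho):=\conv\{\phi(h):h\in I,\ |h-g|\le\rho\}\,.
\]
As $B$ varies, $B\phi$ ranges over all functions $I\to\mathbb R^m$ that are constant on each bin. The least-squares fit in Equation~\eqref{eq:regression} is therefore the mean over each bin:
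\begin{equation}\label{eq:mean}
    B_r\phi(h)=\E[\phi(r+\gamma H)]\,,\qquad H\text{ uniform on the bin containing }h\,.
\end{equation}
Since $|H-h|\le\Delta$ and $B_r$ is linear,
\begin{equation}\label{eq:step}
    B_r\,K(g,\rho)\subseteq K\big(r+\gamma g,\ \gamma(\rho+\Delta)\big)\,.
\end{equation}

Fix a trajectory. We have $U_0(X_k)\in\conv\phi(I)=K(G_k,L)$. Applying \eqref{eq:step} with $r=R_{k-1},\ldots,R_0$ in turn, and using Equation~\eqref{eq:return}, we obtain
\[
    W_k\in K(G_0,\rho_k)\,,\qquad \rho_k:=\gamma^kL+\Delta\sum_{j=1}^k\gamma^j\,.
\]

The zero--one vectors $\phi(h)$ and $\phi(g)$ differ in coordinate $i$ only if $z_{i+1}$ lies between $g$ and $h$. There are at most $|h-g|/\Delta+1$ such grid points, so $\|\phi(h)-\phi(g)\|\le|h-g|+\Delta$. Hence
\[
    \|U_k(x)-U^\pi(x)\|
    \overset{(a)}{\le}\E^\pi_x\big[\|W_k-\phi(G_0)\|\big]
    \overset{(b)}{\le}\rho_k+\Delta
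    \le\gamma^kL+\frac{\Delta}{1-\gamma}\,,
\]
where (a) uses Equation~\eqref{eq:unroll}, (b) uses $W_k\in K(G_0,\rho_k)$, and both use convexity of the norm.
\end{proof}

Letting $k\to\infty$ gives the bound~\eqref{eq:old}, divided by $3+2\gamma$.

\begin{remark}[Other regression distributions]
The same bound holds for any $\mu\in\mathscr P(I)$ that gives each bin positive mass. The only change is that $H$ in Equation~\eqref{eq:mean} is drawn from $\mu$ conditioned on the bin.
\end{remark}

\begin{remark}[The constant]
For every $\gamma\in(0,1)$ and every even $m$, there is an example whose error equals $\Delta$ at all iterations (Appendix~\ref{app:example}). Taking $\gamma$ small shows that the asymptotic bound $\Delta/(1-\gamma)$ cannot be multiplied by an absolute constant below $1$. We do not claim that its growth as $\gamma\to1$ is optimal.
\end{remark}

\section{Related work}

\textbf{The original proof.}
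The algorithm and the two statements sharpened here are due to \citet{wenliang2024}, and theirs are the only earlier proofs of these statements that we know. They reach the convergence theorem through three preliminary propositions, on one-step regression error, error propagation, and the limiting error. To apply these, they use:
\begin{itemize}
    \item contractivity of $\T$ in the supremum Wasserstein metric;
    \item a projection of distributions onto the grid, and an identity between the Wasserstein distance of projections and the distance of sketches;
    \item separate estimates of $\eR$, $\eE$ and $\eB$;
    \item a description of the set $\Phi\mathcal P$, and a check that $\Tphi$ preserves it.
\end{itemize}
The proof of Proposition~\ref{prop:main} replaces the three propositions and these four items with the unrolling~\eqref{eq:unroll}, the inclusion~\eqref{eq:step}, and a count of grid points. The bin-mean formula~\eqref{eq:mean} is common to both proofs. They derive it to bound $\eB$ and to check invariance, whereas we iterate it.

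\textbf{Error propagation.}
Summing discounted one-step errors is standard in approximate dynamic programming \citep{bertsekas1996}. The recursion in Proposition~\ref{prop:general} is the argument that \citet[Section~4.1]{gerstenberg2024} use for accumulated projection errors, applied here to distributions that represent the Sketch-DP iterates. \citet{rowland2019} bound the errors in the statistics learnt by categorical and quantile methods, and \citet{bringas2026} study moments, whose updates are exact. Applying linear updates of a cumulative distribution function along sampled transitions, as in Equation~\eqref{eq:unroll}, also underlies the stochastic categorical CDF Bellman equation of \citet{rowland2024}.

\textbf{Averaging and rounding.}
Replacing a map by a Markov chain that first resamples a point within its cell is Ulam's method \citep{ulam1960}. Equation~\eqref{eq:mean} says that $B_r$ is the Ulam matrix of $g\mapsto r+\gamma g$, written in cumulative coordinates. The stability of function approximators that average is a theme of \citet{gordon1995}. Contractive iterated function systems on grids are studied by \citet{martyn2024} and by \citet[Proposition~5.10]{shafiei2026}; the latter bound the Wasserstein error of invariant measures by the mesh size over one minus the contraction factor. Thus the principle that rounding errors sum geometrically under a contraction is well known. Our contribution is to show that, applied along a trajectory, it gives the whole convergence theorem for Sketch-DP.

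\section{Conclusion}

We have proved the convergence theorem for Sketch-DP with indicator features by iterating a single inclusion between convex sets, obtaining a smaller constant and a bound for each iteration. We have also removed the horizon factor from the embedding error in the general bound. The trajectory argument relies on the least-squares fit being a local average with non-negative weights. This need not hold for Gaussian or sigmoid features, and we leave their unconditional analysis to future work.

\appendix

\section{Further details}

\subsection{Hypotheses of the general bound}\label{app:conventions}

\textbf{The true returns lie in $I$.}
Suppose $\T\mathcal P\subseteq\mathcal P$. Fix $g\in I$ and let $\eta(x)=\delta_g$ for all $x$. Given $X_0=x$, the random variable $\sum_{t<k}\gamma^tR_t+\gamma^kg$ has law $((\T)^k\eta)(x)$, so it lies in $I$ almost surely. It converges to $G_0$ as $k\to\infty$, and $I$ is closed. Hence $\eta^\pi\in\mathcal P$.

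\textbf{Initialisation.}
We have assumed $U_0\in\Phi\mathcal P$. \citet{wenliang2024} state this in their Proposition~4.4. It is implicit in their Proposition~4.3, whose proof represents every $U_k$ as a sketch, and it cannot be dropped there. Indeed, take $m=1$ and $\phi\equiv1$, with $I$ as in Section~\ref{sec:concrete} and $d$ the supremum $1$-Wasserstein metric, in which $\T$ is a $\gamma$-contraction \citep{bellemare2017}. The remaining hypotheses hold with $\eB=\eE=0$ and $\eR=L$. But $B_r=1$, so every constant function $U_0$ is a fixed point, however far it is from $U^\pi\equiv1$.

\subsection{An example with persistent error}\label{app:example}

Let $\gamma\in(0,1)$ and let $m$ be even. Take three absorbing states with rewards $-(1-\gamma)$, $0$ and $1-\gamma$, and use the features of Proposition~\ref{prop:main}. Then $I=[-1,1]$, the point $0$ is on the grid, and
\[
    U^\pi=\big(\phi(-1),\ \phi(0),\ \phi(1)\big)\,.
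\]
At the first state, $g\mapsto r+\gamma g$ maps the first bin into itself, and at the third state it maps the last bin into itself. At the middle state, $g\mapsto\gamma g$ maps both $[-\Delta,0)$ and the bin containing $0$ into themselves. By Equation~\eqref{eq:mean}, $\Tphi$ therefore fixes both $U^\pi$ and
\[
    U:=\big(\phi(-1),\ \phi(-\Delta),\ \phi(1)\big)\,.
\]
Having two fixed points in $\Phi\mathcal P$, it is not a contraction in any metric on that set. Starting from $U_0=U$ gives $\|U_k-U^\pi\|_\infty=\|\phi(-\Delta)-\phi(0)\|=\Delta$ for every $k$.

\end{document}
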